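# Data-Based Smoothing of Fourier Series Density Estimates and the Gibbs Phenomenon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a density $f$ on the circle be estimated by passing its sample Fourier coefficients through Wahba's filter $1/(1+\lambda(2\pi\nu)^{2m})$. Every fixed $m>1$ overshoots at a jump of $f$. We show that the overshoot disappears when $m$, as well as $\lambda$, is chosen by Wahba's unbiased estimate of integrated mean square error. If $f$ has bounded $p$-variation for some $p<2$, the graph of the estimate converges almost surely to the graph of $f$ with its jumps filled in. This is false for $p=2$. For piecewise smooth $f$ with a jump, we obtain the limit laws of the selected $m$ and of the overshoot of the selected kernel. The cure works only in one dimension. For the isotropic estimate of a bounded density of bounded variation in $d\ge2$ variables, the relative overshoot at every regular edge point converges to a positive constant depending on $d$ alone.

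## 1. Introduction and statement of results.

Let $X_1,X_2,\ldots$ be independent observations from a bounded density $f$ on $[0,1]$, regarded as a function on the circle. Write $e_\nu(x)=e^{2\pi i\nu x}$, $r_\nu=2\pi|\nu|$, $f_\nu=\int f\bar e_\nu$ and $\hat f_\nu=n^{-1}\sum_{j\le n}\bar e_\nu(X_j)$. By a *filter* we mean a nonincreasing function $w:(0,\infty)\to[0,1]$. It defines the estimate

$$f_{n,w}=1+\sum_* w_\nu\hat f_\nu e_\nu,\qquad w_\nu=w(r_\nu),\tag{1.1}$$

where $\sum_*$ extends over $0<|\nu|\le n/2$. Wahba [19] proposed the family

$$w(r)=W_m(hr),\qquad W_m(u)=\frac1{1+u^{2m}},\qquad h>0,\quad m>\tfrac12,$$

in which $\lambda=h^{2m}$. She selected the bandwidth $h$ and the shape $m$ by minimizing a criterion which can be written

$$\hat T(w)=\sum_*\{w_\nu^2|\hat f_\nu|^2+(1-2w_\nu)Q_\nu\},\qquad Q_\nu=\frac{n|\hat f_\nu|^2-1}{n-1}.\tag{1.2}$$

Given a class $\mathcal W$ of filters, let $\hat w$ be any measurably chosen member at which $\hat T$ is within $n^{-2}$ of its infimum, and put $\tilde f_n=f_{n,\hat w}$. In Wahba's family we write $\hat h,\hat m$ for the parameters of $\hat w$.

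The drawback of this method singled out in [19, Section 5] is the Gibbs phenomenon. A density with $f(0)\neq f(1)$ has a jump on the circle, and with the usual choice $m=2$ the estimate rings near it. We ask whether this still happens when the data are allowed to choose $m$. The criterion measures only squared error, and the family comes arbitrarily close to the sharp cutoff, so no protection is built in. Nevertheless we have the following.

**Theorem 5.1** (short form). *Let $f$ have bounded $p$-variation for some $p<2$. Let $\mathcal W$ be Wahba's family, or any other class of filters containing those with $m=1$. With probability one, the graph of $\tilde f_n$ converges in the Hausdorff metric to the graph of $f$ completed by vertical segments at its jumps.*

The reason is that a single jump, however small, drives the selected filter to the shape $m=1$. This happens even when the search is over all filters. The value $m=1$ is exactly the largest one whose kernel is nonnegative.

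Two further results make this precise. Firstly, the smoothness required is best possible. For densities continuous on $[0,1]$, a modulus of continuity $o(\delta^{1/2})$ rules out the Gibbs phenomenon. Under any weaker concave modulus, the full classical overshoot of 8.95% can occur (Theorem 5.2).

Secondly, suppose $f$ has finitely many jumps, at least one, and a square integrable derivative between them. Then $n^{1/4}(\hat m-1)$ is asymptotically normal. The selected kernel is nonnegative with probability tending to $1/2$, and otherwise its overshoot is of order $n^{-1/4}(\log n)^{-2}$ (Theorem 6.1).

Watson and Leadbetter [20] found the best linear filter for a known density. For densities on the line with finitely many jumps, van Eeden [17] showed that the double exponential kernel minimizes asymptotic integrated mean square error; see also Cline [4] and Cline and Hart [5]. Our identification of the limiting shape rests on the same minimization. Van Es [18] obtained the limit law of the cross-validated bandwidth of a fixed kernel at such densities.

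The optimality of cross-validation in squared error has been studied for bandwidths by Stone [16], for series estimates by Hall [9], for the order of a kernel by Hall and Marron [11], and for finite collections of kernels by Lerasle, Magalhães and Reynaud-Bouret [13]. In regression, Beran and Dümbgen [2] select among all monotone filters, and Serra and Krivobokova [15] estimate the order of a spline. These results do not describe the estimate near a jump. We know of no earlier result on the Gibbs phenomenon under a data-based choice of shape.

The last section treats isotropic filters and bounded densities of bounded variation in $d\ge2$ variables. There a jump drives $\hat m$ to $(d+1)/2$, and the overshoot at a regular edge is a universal fraction of the jump. It is about 1.6% for $d=2$, it equals $e^{-3\pi/4}/(2\sqrt2)\approx3.35\%$ for $d=3$, and it increases to the classical value as $d\to\infty$.

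## 2. Uniform behavior of the criterion.

Sections 2 and 3 are written for the torus $\mathbb R^d/\mathbb Z^d$, $d\ge1$, with $e_\nu(x)=e^{2\pi i\nu\cdot x}$. The sum $\sum_*$ is over the *retained* frequencies, namely the $\nu\ne0$ with $\max_i|\nu_i|\le N=\lfloor n^{1/d}/2\rfloor$. There are $O(n)$ of them, and we set $w_\nu=0$ for all other $\nu\neq0$. Wahba's family now has $m>d/2$.

Throughout, $\ell=\log n$, and $C$ denotes constants which may depend on $f$ and $d$. Put

$$\bar f_{n,w}=1+\sum_*w_\nu f_\nu e_\nu,\qquad R(w)=\sum_{\nu\ne0}\Big\{\frac{w_\nu^2}n+(1-w_\nu)^2|f_\nu|^2\Big\}.$$

The integrated mean square error of $f_{n,w}$ differs from $R(w)$ by at most $\|f\|_2^2/n$.

**Lemma 2.1.** *Let $f$ be bounded and let $\mathcal W$ be any class of filters. With probability one, for all large $n$,*

$$R(\hat w)\le(1+o(1))\inf_{\mathcal W}R+\ell^5/n,\tag{2.1}$$

$$\|\tilde f_n-\bar f_{n,\hat w}\|_\infty\le\ell^2\{R(\hat w)^{1/2}+n^{-1}\}.\tag{2.2}$$

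Proof: Let $\xi_\nu=\hat f_\nu-f_\nu$. Then $Q_\nu=|f_\nu|^2+L_\nu+U_\nu$, where

$$L_\nu=2\,\mathrm{Re}\,\bar f_\nu\xi_\nu,\qquad U_\nu=\frac1{n(n-1)}\sum_{j\ne k}(\bar e_\nu(X_j)-f_\nu)(e_\nu(X_k)-\bar f_\nu).$$

For $r\ge0$ let $E_r$ consist of the retained $\nu$ with $r_\nu\le r$, and $E_r'$ of the other retained $\nu$. We claim that almost surely, for all large $n$ and all $r$,

$$\Big|\sum_{E_r'}L_\nu\Big|\le\frac{C\ell}{\sqrt n}\Big(\sum_{E_r'}|f_\nu|^2\Big)^{1/2},\qquad
\Big\|\sum_{E_r}\xi_\nu e_\nu\Big\|_\infty\le C\ell\sqrt{\frac{|E_r|}n},\qquad
\Big|\sum_{E_r}U_\nu\Big|\le\frac{C\ell\sqrt{|E_r|}}n.\tag{2.3}$$

A real trigonometric polynomial $g$ with retained frequencies has $Eg(X)^2\le C\|g\|_2^2$ and $\|g\|_\infty\le C\sqrt n\|g\|_2$. By Bernstein's inequality, its sample mean is within $C\ell\|g\|_2/\sqrt n$ of its expectation, except with probability $O(n^{-5})$. For the first bound take $g=\sum_{E_r'}f_\nu e_\nu$. For the second take $g=D_r(x-\cdot)$, where $D_r=\sum_{E_r}e_\nu$. It suffices to let $x$ range over a grid of $O(n)$ points, on which the supremum of any polynomial of degree $N$ is attained within a factor 2.

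For the third bound we use the following consequence of [7]. If $g$ is a bounded symmetric kernel with $Eg(x,X)=0$ for all $x$, and $t\ge1$, then, except with probability $Ce^{-t}$,

$$\Big|\sum_{j\ne k}g(X_j,X_k)\Big|\le C\Big\{(nt+\sqrt n\,t^{3/2})\sup_x\,(Eg(x,X)^2)^{1/2}+t^2\|g\|_\infty\Big\}.$$

Take $t=5\ell$, and let $g$ be $D_r(x-y)$ centered in both variables. The two norms on the right are at most $C|E_r|^{1/2}$ and $4|E_r|$. There are only $O(n)$ distinct sets $E_r$, so the Borel–Cantelli lemma gives (2.3).

Next let $0\le a_\nu\le1$ and $p_\nu\ge0$. Suppose that $\|\sum_{a_\nu>s}x_\nu\|^2\le\sum_{a_\nu>s}p_\nu$ for every $s\in(0,1)$. Integrate the square root over $s$, and use the Cauchy–Schwarz inequality with weight $s$ on $(1/n,1)$. This gives

$$\Big\|\sum a_\nu x_\nu\Big\|\le n^{-1}\Big(\sum p_\nu\Big)^{1/2}+\Big(\ell\sum a_\nu^2p_\nu\Big)^{1/2}.\tag{2.4}$$

With $a_\nu=w_\nu$ and $p_\nu=1/n$, (2.3) and (2.4) yield (2.2).

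Finally, since $|\hat f_\nu|^2=n^{-1}+(1-n^{-1})Q_\nu$,

$$\hat T(w)=\sum_*\Big\{\frac{w_\nu^2}n+(1-w_\nu)^2Q_\nu\Big\}-\frac1n\sum_*w_\nu^2Q_\nu.\tag{2.5}$$

The sums $\sum_{E_r}Q_\nu$ are bounded, by (2.3), so the last term is $O(1/n)$ uniformly in $w$. Up to this term and a quantity not depending on $w$,

$$\hat T(w)-R(w)=\sum_*(1-w_\nu)^2L_\nu-\sum_*(2w_\nu-w_\nu^2)U_\nu.$$

Apply (2.4) to the first sum with $p_\nu=|f_\nu|^2$, and to the second with $p_\nu=1/n$. For large $n$ the total error is at most

$$\ell^2\sqrt{R(w)/n}+C/n\le R(w)/\ell+\ell^5/(4n)+C/n .$$

This proves (2.1). ∎

## 3. The shape selected by the data.

Let $\beta(r)=\sum_{r_\nu>r}|f_\nu|^2$. We consider three kinds of density.

- **(A)** $d=1$, and $f$ has bounded $p$-variation for some $1\le p<2$.
- **(B)** $d=1$, and $f$ has finitely many discontinuities and modulus of continuity $o(\delta^{1/2})$ on each arc between them.
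- **(C)** $d\ge2$, and $f$ is bounded and of bounded variation, that is, its distributional gradient is a finite measure.

In cases (A) and (B), let $J=\sum_x|f(x+)-f(x-)|^2$. In case (C), let $J$ be the integral of the squared jump $[f]^2$ over the jump set $\mathcal J$, with respect to surface measure.

The next lemma goes back to Wiener [21]. For several variables see Poliakovsky [14] and Beretti and Gennaioli [3]. We include a proof of the periodic form that we need.

**Lemma 3.1.** *In each case $r\beta(r)\to J/\pi$ as $r\to\infty$.*

Proof: For $d=1$ we first show that

$$t^{-1}\|f(\cdot+t)-f\|_2^2\to J\qquad(t\downarrow0).$$

This is immediate under (B). Under (A), fix $\eta>0$. The $x$ for which $[x,x+t]$ contains one of the finitely many jumps larger than $\eta$ contribute, in the limit, the sum of the squares of those jumps. For small $t$ all other increments are at most $2\eta$. Their contribution is therefore at most

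$$(2\eta)^{2-p}\,t^{-1}\|f(\cdot+t)-f\|_p^p\le C\eta^{2-p}.$$

Now let $\eta\to0$.

Under (C), fix a direction $y$. On almost every line parallel to $y$, $f$ has locally bounded variation, and these variations are integrable over the lines. The jumps on such a line occur where it meets $\mathcal J$ and have size $|[f]|$ [1, Theorems 3.103 and 3.108]. The one-dimensional argument, dominated convergence and the area formula give

$$t^{-1}\|f(\cdot+ty)-f\|_2^2\to\int_{\mathcal J}[f]^2\,|y\cdot\mathbf n|,$$

where $\mathbf n$ is the unit normal.

In all cases $\|f(\cdot+y)-f\|_2^2\le C|y|$. Averaging over a standard normal vector $y$, we obtain

$$2t^2\int_0^\infty e^{-t^2u}\beta(\sqrt{2u})\,du=2\sum_\nu(1-e^{-t^2r_\nu^2/2})|f_\nu|^2=t\{J\sqrt{2/\pi}+o(1)\}.$$

If $J=0$, the middle expression is at least $2(1-e^{-1/2})\beta(1/t)$, and we are done. If $J>0$, Karamata's theorem for monotone functions [6, XIII.5] gives $\beta(\sqrt{2u})\sim J/(\pi\sqrt{2u})$. ∎

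For $J>0$ define

$$m_d=\frac{d+1}2,\qquad h_n=\Big\{\frac{\pi s_d}{(2\pi)^dnJ}\Big\}^{1/(d+1)},$$

where $s_d$ is the area of the unit sphere in $\mathbb R^d$ and $s_1=2$. On the circle, $m_1=1$ and $h_n=(nJ)^{-1/2}$.

**Theorem 3.1.** *Assume (A), (B) or (C), with $J>0$. Let $\mathcal W$ contain the filters $W_{m_d}(h\,\cdot)$, $h>0$. With probability one, $R(\hat w)=O(h_n)$,*

$$\sup_{u>0}|\hat w(u/h_n)-W_{m_d}(u)|\to0,\qquad
\sum_{\nu\ne0}\{\hat w_\nu-W_{m_d}(h_nr_\nu)\}^2|f_\nu|^2=o(h_n).\tag{3.1}$$

*In Wahba's family, $\hat m\to m_d$ and $\hat h/h_n\to1$ with probability one.*

Proof: Write $h=h_n$ and $W=W_{m_d}$, and introduce the measures

$$\sigma_n=\frac\pi{Jhn}\sum_*\delta_{hr_\nu},\qquad\tau_n=\frac\pi{Jh}\sum_*|f_\nu|^2\delta_{hr_\nu}.$$

Since $Nh\to\infty$, the frequencies not retained contribute $O(1/N)=o(h)$ to $R$. Thus, with $V(u)=w(u/h)$,

$$\frac\pi{Jh}R(w)=\int V^2\,d\sigma_n+\int(1-V)^2\,d\tau_n+o(1).\tag{3.2}$$

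Counting lattice points and using Lemma 3.1,

$$\sigma_n(0,u]\to u^d/d,\qquad\tau_n(u,\infty)\to1/u.$$

These two quantities are also at most $Cu^d$ and $C/u$, for all $n$ and $u$.

Write each integral in (3.2) as an integral over the level sets of its integrand, which are intervals. If filters $V_n$ converge pointwise to $V$, Fatou's lemma shows that the lower limit of each integral is at least the corresponding part of

$$\Phi(V)=\int_0^\infty V^2u^{d-1}\,du+\int_0^\infty(1-V)^2u^{-2}\,du.$$

If $V_n=W$ for all $n$, dominated convergence shows that both integrals converge to these parts. Completing the square,

$$\Phi(V)=\Phi(W)+\int_0^\infty(V-W)^2(u^{d-1}+u^{-2})\,du.\tag{3.3}$$

Now take $V_n(u)=\hat w(u/h)$. By (2.1), the upper limit of (3.2) is at most $\Phi(W)$. By Helly's theorem every subsequence of $V_n$ has a pointwise convergent subsequence, and by (3.3) its limit equals $W$ almost everywhere. The functions are monotone and $W$ decreases continuously from 1 to 0, so $V_n\to W$ uniformly. In Wahba's family, convergence at two values of $u$ gives convergence of the two parameters.

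It also follows that $\int(1-V_n)^2d\tau_n$ and $\int(1-W)^2d\tau_n$ both tend to $\int(1-W)^2u^{-2}du$. By uniform convergence, the same holds for the integrals over $(\epsilon,\infty)$, and hence for those over $(0,\epsilon]$. The last limit is small with $\epsilon$. Therefore $\int(V_n-W)^2d\tau_n\to0$, which is the second part of (3.1). ∎

## 4. The overshoot of a fixed shape.

Let $K_m$ be the function on the line with Fourier transform $W_m(|u|)$, and put $K_{m,h}(x)=K_m(x/h)/h$. It is integrable, since its transform and the derivative of that transform are square integrable. In particular $K_1(x)=\frac12e^{-|x|}$. Its response to a unit step, and the overshoot of that response, are

$$H_m(x)=\int_{-\infty}^xK_m=\frac12+\frac1\pi\int_0^\infty W_m(u)\frac{\sin ux}u\,du,\qquad G(m)=\sup_xH_m(x)-1.$$

Since $H_m(-x)=1-H_m(x)$, the range of $H_m$ on $[-\infty,\infty]$ is $[-G(m),1+G(m)]$. With $W_\infty=1_{(0,1)}$, the sine integral also defines $H_\infty$, and $G(\infty)=0.0895\ldots$ is the Wilbraham–Gibbs constant.

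**Theorem 4.1.** *For $\frac12<m\le1$, $K_m\ge0$ and $G(m)=0$. On $[1,\infty]$, $G$ is continuous and strictly increasing. Moreover*

$$G(1+\delta)\sim\frac\delta{\log^2\delta}\quad(\delta\downarrow0),\qquad G(2)=\frac{e^{-3\pi/4}}{2\sqrt2}.$$

Proof: Continuity follows from $\|H_m-H_{m'}\|_\infty\le\pi^{-1}\int|W_m-W_{m'}|\,du/u$.

Let $m=1+\delta\le5/4$ and $x\ge1$. We have

$$1-H_m(x)=\frac1\pi\,\mathrm{Im}\int_0^\infty\frac{u^{2m-1}}{1+u^{2m}}e^{iux}\,du.$$

Rotate the path to the ray $\arg u=\pi/4$, which crosses no pole. Write the fraction as $u^{2m-1}-B_m(u)$, with $B_m(u)=u^{4m-1}/(1+u^{2m})$. The term $u^{2m-1}$ contributes $\pi^{-1}\Gamma(2m)\sin(\pi m)x^{-2m}$. On the ray, $|B_m-B_1|\le C\delta(|u|^2+|u|^5)$. Comparison with $m=1$ therefore gives

$$H_m(x)-1=\delta(1+O(\delta))x^{-2-2\delta}+O(\delta x^{-3})-\tfrac12e^{-x}.\tag{4.1}$$

Put $\Lambda=\log(1/\delta)$. For $x\ge\Lambda$, (4.1) is at most $(1+o(1))\delta/\Lambda^2$, and this value is attained asymptotically at $x=\Lambda+3\log\Lambda$. If $x_0$ is a large constant, (4.1) is negative for $x_0\le x\le\Lambda$. For $x\le x_0$ and small $\delta$ we have $H_m(x)<1$, because $H_m\to H_1$ uniformly. This proves the asymptotic formula.

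For $0<\gamma<1$ and $z\geq0$ we use the Stieltjes representation

$$\frac1{1+z^\gamma}=\int_0^\infty\frac{p_\gamma(s)\,ds}{1+sz},\qquad p_\gamma(s)=\frac{\sin\pi\gamma}\pi\,\frac{s^{\gamma-1}}{1+2s^\gamma\cos\pi\gamma+s^{2\gamma}},$$

which was applied to Linnik laws in [12]. Here $p_\gamma$ is a strictly positive probability density. If $m=\gamma m'$, it follows that

$$H_m(x)=\int_0^\infty H_{m'}(xs^{-1/2m'})\,p_\gamma(s)\,ds.$$

Taking $m'=1$ shows that $H_m$ is increasing for $m<1$. In general we get $G(m)\le G(m')$. The inequality is strict when $G(m)>0$, since the supremum of $H_m$ is then attained and $H_{m'}(0)=\frac12$. As $G>0$ just above 1, it is strictly increasing on $[1,\infty]$.

Finally, residues give $1-H_2(x)=\frac12e^{-x/\sqrt2}\cos(x/\sqrt2)$ for $x\ge0$. This is least at $x/\sqrt2=3\pi/4$. ∎

## 5. Absence of the Gibbs phenomenon on the circle.

Define the *cluster set* $\mathcal C(x)$ as the set of all limit points of $\tilde f_n(x_n)$, over all sequences $x_n\to x$. A Gibbs phenomenon at $x$ means that $\mathcal C(x)$ extends beyond the one-sided limits of $f$.

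Let $S_rf=\sum_{r_\nu\le r}f_\nu e_\nu$. For a filter $w$ and $0<s<1$, let $\rho(s)$ be the largest retained $r_\nu$ with $w_\nu>s$, or 0 if there is none. Then

$$\bar f_{n,w}=\int_0^1S_{\rho(s)}f\,ds.\tag{5.1}$$

**Lemma 5.1.** *Let $d=1$, let $f$ be bounded, and suppose $\beta(r)\le C/r$.*

*(i) The sums $S_rf$ are uniformly bounded. If $f$ is continuous and $r\beta(r)\to0$, they converge uniformly to $f$.*

*(ii) Suppose $h\to0$, $nh\to\infty$, and filters $w=w^{(n)}$ satisfy $w(u/h)\to W_m(u)$ for almost every $u$, where $1\le m\le\infty$. Then $\|\bar f_{n,w}-g_h\|_\infty\to0$, where $g_h=K_{m,h}*f$ if $m<\infty$ and $g_h=S_{1/h}f$ if $m=\infty$.*

Proof: By the Cauchy–Schwarz inequality,

$$\|S_{r'}f-S_rf\|_\infty\le\{(r'-r+2)\beta(r)\}^{1/2},\qquad r\le r'.\tag{5.2}$$

For $r=2\pi M$, the de la Vallée Poussin mean $M^{-1}\sum_{j=M}^{2M-1}S_{2\pi j}f$ is thus within $\{(r+2)\beta(r)\}^{1/2}$ of $S_rf$. These means are bounded by $3\|f\|_\infty$, and they converge uniformly for continuous $f$ [22]. This proves (i).

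For (ii), let $q(s)=\sup\{u:W_m(u)>s\}$. Comparing Fourier coefficients gives $g_h=\int_0^1S_{q(s)/h}f\,ds$. For each $s$ we have $h\rho(s)\to q(s)\in(0,\infty)$, so (5.2) gives $\|S_{\rho(s)}f-S_{q(s)/h}f\|_\infty\to0$. Now use (5.1), (i) and bounded convergence. ∎

**Theorem 5.1.** *Assume (A) or (B), and let $\mathcal W$ contain the filters $W_1(h\,\cdot)$, $h>0$. With probability one the following hold.*

*(i) If $f$ is continuous on the circle, then $\|\tilde f_n-f\|_\infty\to0$.*

*(ii) If $f$ has a jump, then $\|\tilde f_n-K_{1,h_n}*f\|_\infty\to0$.*

*In both cases $\mathcal C(x)$ is, for every $x$, the closed interval between $f(x-)$ and $f(x+)$. The graph of $\tilde f_n$ converges in the Hausdorff metric to the completed graph of $f$.*

Proof: Since $\beta(r)\le C/r$, the filter $W_1(n^{-1/2}\,\cdot)$ has $R=O(n^{-1/2})$. By Lemma 2.1, $R(\hat w)=O(n^{-1/2})$ and $\|\tilde f_n-\bar f_{n,\hat w}\|_\infty\to0$. Part (ii) now follows from Theorem 3.1 and Lemma 5.1(ii).

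In case (i) we have $J=0$, so $S_rf\to f$ uniformly. Fix $s$, and let $\rho(s)$ correspond to $\hat w$. Since $R(\hat w)\ge(1-s)^2\beta(\rho(s))$, we have $\beta(\rho(s))\to0$. If $f$ is not a trigonometric polynomial, this forces $\rho(s)\to\infty$. If it is one, then eventually $S_{\rho(s)}f=f$. Either way, (5.1) and bounded convergence give (i).

For the last assertions only case (ii) needs comment. Let $x_n\to x$ with $(x_n-x)/h_n\to t\in[-\infty,\infty]$. By dominated convergence,

$$K_{1,h_n}*f(x_n)\to f(x-)+\{f(x+)-f(x-)\}H_1(t).$$

The range of $H_1$ is $[0,1]$. Thus every limit point of the graphs lies on the completed graph, and every point of the completed graph is a limit along the full sequence. By compactness this is Hausdorff convergence. ∎

We now show that neither (A) nor (B) can be relaxed.

**Theorem 5.2.** *Let $\omega$ be a concave modulus of continuity with $\limsup_{\delta\to0}\omega(\delta)/\sqrt\delta>0$. There is a positive density, with modulus $O(\omega)$ on $[0,1]$ and with $f(0+)-f(0-)=\epsilon>0$ on the circle, for which the following holds in Wahba's family. With probability one, $\hat m\to\infty$ along a subsequence, and*

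$$\mathcal C(0)\supset[\,f(0-)-\epsilon G(\infty),\ f(0+)+\epsilon G(\infty)\,].$$

*For $\omega(\delta)=\sqrt\delta$ this density has bounded 2-variation.*

Proof: Choose integers with $M_1\ge100$, $M_{k+1}\ge M_k^2$ and $M_k^{-1/2}\le C\omega(1/M_k)$. Put $A=10^6$, $\epsilon=2\pi/\sqrt{3A}$, and

$$f(x)=1+\epsilon(\tfrac12-x)+2\sum_kM_k^{-1/2}\cos2\pi M_kx,\qquad0<x<1.$$

For $1/M_{k+1}\le\delta<1/M_k$, the modulus of the series is at most $C(M_k^{1/2}\delta+M_{k+1}^{-1/2})$. This is $O(\omega(\delta))$ by concavity. We have $|f_\nu|^2=\epsilon^2/r_\nu^2$, with $1/M_k$ added when $|\nu|=M_k$. Hence $\beta(r)\le C/r$.

Take $M=M_k$ and $n=AM^2$, and write the selected filter as $V(u)=W_{\hat m}(u/\hat c)$ in the variable $u=|\nu|/M$. Then

$$\frac n{2M}R(\hat w)\ge\frac1M\sum_{\nu=1}^{N}\Big\{V(\nu/M)^2+\frac{(1-V(\nu/M))^2}{3(\nu/M)^2}\Big\}+A(1-V(1))^2.\tag{5.3}$$

The cutoff $1\{|\nu|\le M\}$ is a limit of members of the family, and its value of $nR/2M$ tends to $4/3$. By (2.1), the left side of (5.3) is at most $4/3+o(1)$. In particular $A(1+\hat c^{2\hat m})^{-2}\le2$ eventually, which implies $\hat c\ge e^{3/\hat m}$.

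Let $(c,m)$ be a limit point of $(\hat c,\hat m)$, infinite values being allowed. Then $c\ge e^{3/m}$. Put $I_m=\int_0^\infty W_m^2$. The substitution $u\to1/u$ shows that also $I_m=\int(1-W_m)^2u^{-2}du$. Fatou's lemma in (5.3) gives $c<\infty$ and

$$\Big(c+\frac1{3c}\Big)I_m\le\frac43.$$

By Jensen's inequality on $(0,1)$,

$$I_m\ge\Big(1+\frac1{2m+1}\Big)^{-2}\ge e^{-1/m}\ge c^{-1/3}.$$

Also $\frac34c+\frac14c^{-1}\ge c^{1/2}$. Thus $c^{1/6}\le1$, so that $c=1$ and $m=\infty$.

Lemma 5.1(ii) with $h=1/(2\pi M)$, together with (2.2), now gives $\|\tilde f_n-S_{2\pi M}f\|_\infty\to0$ along these $n$. The cosine series converges uniformly, and the partial sums of the linear term have the classical Gibbs phenomenon [22]. ∎

## 6. The size of the remaining overshoot.

The limit $m=1$ lies on the boundary of the nonnegative shapes, so the fluctuations of $\hat m$ matter.

**Theorem 6.1.** *Let $d=1$. Let $f$ have finitely many jumps $\Delta_k$ at points $x_k$, at least one, and be absolutely continuous with square integrable derivative between them. Put*

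$$\mu=\frac1J\sum_k\Delta_k^2\,\frac{f(x_k+)+f(x_k-)}2,\qquad
\kappa^2=\frac{3(7\pi^2-48)\|f\|_2^2+2(9\pi^2-80)\mu}{3(\pi^2-8)^2\sqrt J}.$$

*In Wahba's family, with $Z$ standard normal,*

$$n^{1/4}(\hat m-1)\Rightarrow\kappa Z,\qquad n^{1/4}(\log n)^2\,G(\hat m)\Rightarrow16\kappa\max(Z,0),\qquad P(K_{\hat m}\ge0)\to\tfrac12.$$

Proof: The last two assertions follow from the first and Theorem 4.1.

Let $h=h_n$, $\theta=(a,m)$, $\theta_0=(0,1)$ and $V_\theta(u)=1/(1+e^au^{2m})$. By Theorem 3.1 the selected parameter $\hat\theta$ tends to $\theta_0$. By (2.5), $\pi/(Jh)$ times the criterion is

$$F_n(\theta)=\int V_\theta^2d\sigma_n+\int(1-V_\theta)^2d\tau_n+\frac\pi{Jh}\sum_*(1-V_\theta(hr_\nu))^2(L_\nu+U_\nu)-\frac\pi{Jhn}\sum_*V_\theta(hr_\nu)^2Q_\nu.$$

*The Hessian.* Let $v$ be a first or second $\theta$-derivative of $V_\theta^2$ or $(1-V_\theta)^2$, with $|\theta-\theta_0|\le1/10$. It vanishes at $0$ and $\infty$, and $|v'(u)|\le C\min(u^{3/4},u^{-11/4})$. We have

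$$\int v\,d\sigma_n=-\int v'(u)\,\sigma_n(0,u]\,du,\qquad\int v\,d\tau_n=\int v'(u)\,\tau_n(u,\infty)\,du.\tag{6.1}$$

Sum the random terms by parts in the same way and use (2.3). The first and second derivatives of the third term of $F_n$ are then $O(\ell h^{1/2})$, and those of the fourth are $O(h)$. By dominated convergence in (6.1), the Hessian of $F_n$ converges uniformly to that of $\Phi(V_\theta)$. By (3.3), its value at $\theta_0$ is

$$2\int_0^\infty\frac{u^2}{(1+u^2)^3}\begin{pmatrix}1&\log u^2\\ \log u^2&\log^2u^2\end{pmatrix}du=\frac\pi8\begin{pmatrix}1&0\\0&\pi^2-8\end{pmatrix}.\tag{6.2}$$

*The deterministic part of the gradient.* Integration by parts gives

$$2\pi i\nu f_\nu=\sum_k\Delta_k\bar e_\nu(x_k)+b_\nu,\qquad\sum|b_\nu|^2<\infty.\tag{6.3}$$

Expand $|f_\nu|^2$. Use Abel summation for products of distinct jumps, and the Cauchy–Schwarz inequality for terms containing $b_\nu$. This gives $\beta(r)=J/(\pi r)+o(r^{-3/2})$. Consequently

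$$\tau_n(u,\infty)=u^{-1}+h^{1/2}u^{-3/2}\eta_n(u)+O(h),$$

where $\eta_n\to0$ boundedly and pointwise. Also $|\sigma_n(0,u]-u|\le2\pi h+u1\{u>2\pi hN\}$. The gradient of $\Phi(V_\theta)$ vanishes at $\theta_0$. By (6.1), the gradient of the first two terms of $F_n$ at $\theta_0$ is therefore $o(h^{1/2})$.

*The random part of the gradient.* Let $v$ now be either component of the gradient of $(1-V_\theta)^2$ at $\theta_0$. Put $v_\nu=v(hr_\nu)$ for retained $\nu$, and $v_\nu=0$ otherwise. Let $\psi=\sum v_\nu e_\nu$. Then

$$Y_n:=\frac\pi{Jh^{3/2}}\sum_*v_\nu(L_\nu+U_\nu)=\sum_{j=1}^n\zeta_j,\qquad\zeta_j=g(X_j)+\sum_{i<j}\chi(X_i,X_j).$$

Here $g$ is the centered version of $2\pi(\psi*f)/(Jh^{3/2}n)$, and $\chi$ is the doubly centered version of $2\pi\psi(x-y)/(Jh^{3/2}n(n-1))$.

The sum $\sum|v_\nu f_\nu|$ is bounded, so centering changes $E\psi(X_1-X_2)^2$ by $O(1)$. By dominated convergence,

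$$E\psi(X_1-X_2)^2=\sum_j|f_j|^2\sum_\nu v_\nu v_{j-\nu}\sim\frac{\|f\|_2^2}{\pi h}\int_0^\infty v^2.$$

By (6.3), $\psi*f$ is within $O(h)$ in $L_2$ of $\sum_k\Delta_k\phi(\cdot-x_k)$, where $\phi=\sum_*v_\nu e_\nu/(2\pi i\nu)$. The function $\phi^2$ is even, and its integral is asymptotic to $(h/\pi)\int v^2u^{-2}$. It concentrates at 0, since Abel summation gives $|\phi(x)|\le Ch/|x|$ for $|x|\le\frac12$. Also $E(\psi*f)(X)=O(h)$. Recalling that $nJh^2=1$, we obtain

$$EY_n^2=\binom n2E\chi^2+nEg^2\to2\pi\|f\|_2^2\int_0^\infty v^2\,du+4\pi\mu\int_0^\infty v^2u^{-2}\,du.\tag{6.4}$$

We prove normality by the martingale method of Hall [8]. Put $\chi_2(x,y)=E\chi(x,X)\chi(y,X)$, and let $\|\chi\|_{\rm op}$ be the operator norm on $L_2(f\,dx)$. Since $v$ is bounded and $\sum|v_\nu|+\sum v_\nu^2\le C/h$,

$$\|g\|_\infty\le Ch^{1/2},\qquad\|\chi\|_\infty\le\frac C{nh^{1/2}},\qquad\|\chi\|_{\rm op}\le\frac{Ch^{1/2}}n,\qquad\sup_x\chi_2(x,x)\le\frac C{n^2}.$$

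The sum of the conditional variances of the $\zeta_j$ has mean $EY_n^2$. Its variance is at most

$$C\{n^3\|\chi\|_{\rm op}^2Eg^2+n^3\sup_x\chi_2(x,x)^2+n^4\|\chi\|_{\rm op}^2E\chi^2\}=O(h).$$

Moreover

$$\sum_jE\zeta_j^4\le C\{nEg^4+n^2E\chi^4+n^3\sup_x\chi_2(x,x)^2\}\to0.$$

The martingale central limit theorem [10, Corollary 3.1] shows that $Y_n$ is asymptotically normal, with mean zero and variance (6.4).

*Conclusion.* With probability tending to one, $F_n$ is uniformly strongly convex on a fixed ball about $\theta_0$ and has a critical point there. Since $\hat\theta$ minimizes $\hat T$ to within $n^{-2}$, it lies within $O(n^{-3/4})$ of that point. Taylor's formula and (6.2) give

$$h^{-1/2}(\hat m-1)=-\frac{8Y_n}{\pi(\pi^2-8)}+o_P(1),$$

where $Y_n$ corresponds to $v(u)=2u^4\log(u^2)/(1+u^2)^3$. Differentiating the beta integral twice, we find

$$\int_0^\infty v^2\,du=\frac{\pi(7\pi^2-48)}{128},\qquad\int_0^\infty v^2u^{-2}\,du=\frac{\pi(9\pi^2-80)}{384}.$$

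Substitution in (6.4) completes the proof. ∎

## 7. Remarks.

Where $f>0$, the standard deviation of the estimate with $m=1$ and $h=h_n$ is of order $n^{-1/4}$. The overshoot in Theorem 6.1 is therefore smaller than the sampling error by a factor of order $(\log n)^2$.

It is essential that $m$ be chosen as well as $h$. Suppose $d=1$, $f$ satisfies (A) or (B) with $J>0$, and $m>1$ is held fixed. Since $\Phi(W_m(c\,\cdot))=(c+1/c)I_m$, the proof of Theorem 3.1 again gives $\hat h/h_n\to1$. Lemma 5.1 then gives the relative overshoot $G(m)$ at every jump. For $m=2$ the asymptotic risk is larger than for $m=1$ only by the factor $I_2/I_1=3/(2\sqrt2)\approx1.06$. This agrees with the observation in [19] that squared error is insensitive to $m$, yet the criterion detects the difference.

The estimate is still periodic, and it still averages the two sides of a jump over a distance of order $n^{-1/2}$. Our theorems concern a fixed density, and we claim no uniformity over densities with arbitrarily small jumps.

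## 8. Densities of several variables.

Call $x$ a *regular edge point* if a $C^1$ hypersurface through $x$ divides a neighborhood of $x$ into two parts, $f$ is uniformly continuous on each part, and the two limits at $x$ satisfy $f^-<f^+$. Put $\Delta=f^+-f^-$. The existence of such a point implies $J>0$.

**Theorem 8.1.** *Let $d\ge2$, assume (C), and put $G_d=G((d+1)/2)$. With probability one the following hold at every regular edge point $x$.*

*(i) In Wahba's family, $\mathcal C(x)=[\,f^--G_d\Delta,\ f^++G_d\Delta\,]$.*

*(ii) In any class of filters containing $W_{m_d}(h\,\cdot)$, $h>0$, the set $\mathcal C(x)$ contains this interval.*

*The constants $G_d$ are positive and increase strictly to $G(\infty)$.*

Proof: The last assertion follows from Theorem 4.1. By Theorem 3.1 and (2.2), we may replace $\tilde f_n$ by $\bar f_{n,\hat w}$.

Let $\mathbf K_m$ be the function on $\mathbb R^d$ with Fourier transform $W_m(|\xi|)$, and put $\mathbf K_{m,h}(y)=h^{-d}\mathbf K_m(y/h)$. Suppose $|2m-d-1|\le\frac12$. The derivatives of order at most $s=\lfloor d/2\rfloor+1$ of $W_m(|\xi|)$ and $\xi_jW_m(|\xi|)$ are bounded by $C(1+|\xi|)^{1/2-d}$, which is square integrable. Since $s>d/2$, the $L_1$ norm of a function is at most a constant times the Sobolev $W_2^{s}$ norm of its Fourier transform. Dominated convergence shows that $\mathbf K_m$ and $\nabla\mathbf K_m$ belong to $L_1$ and depend continuously on $m$ in that norm.

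Put $g_n=\mathbf K_{m_d,h_n}*f$. Let $x_n\to x$, and suppose that the signed distance from $x_n$ to the surface, divided by $h_n$, tends to $t\in[-\infty,\infty]$. If $\mathbf n$ is the normal at $x$ pointing to the higher side, then

$$f(x_n+h_ny)\to f^-+\Delta\,1\{y\cdot\mathbf n>-t\}$$

for almost every $y$. The marginal of $\mathbf K_m$ in any direction is $K_m$. Hence

$$g_n(x_n)\to f^-+\Delta H_{m_d}(t),\tag{8.1}$$

and these limits fill the stated interval.

For (i), $\bar f_{n,\hat w}$ is the cubical Fourier sum of degree $N$ of $\mathbf K_{\hat m,\hat h}*f$. By Theorem 3.1, this function has Lipschitz constant $O(1/h_n)$. Jackson's theorem and the bound $C\ell^d$ on the Lebesgue constant show that the error of its Fourier sum is $O(\ell^d/(Nh_n))$, which tends to zero. Also

$$\|\mathbf K_{\hat m,\hat h}*f-g_n\|_\infty\le\|f\|_\infty\|\mathbf K_{\hat m,\hat h/h_n}-\mathbf K_{m_d}\|_1\to0.$$

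Thus $\|\tilde f_n-g_n\|_\infty\to0$, and (8.1) gives (i).

For (ii), (3.1) says that $\|\bar f_{n,\hat w}-g_n\|_2^2=o(h_n)$. Fix a finite $t$ and $\eta>0$. Consider the points within $\eta$ of $x$ whose signed distance from the surface is within $\eta h_n$ of $th_n$. For large $n$ they occupy a volume at least $c(\eta)h_n$, with $c(\eta)>0$. One of them therefore has $|\bar f_{n,\hat w}-g_n|\le\eta$. Letting $\eta\to0$ slowly and using (8.1), we get $f^-+\Delta H_{m_d}(t)\in\mathcal C(x)$. Since $G_d>0$, finite values of $t$ already give the whole interval. ∎

Theorem 4.1 gives $G_3=e^{-3\pi/4}/(2\sqrt2)$, and numerical integration gives $G_2\approx0.016$. These constants depend neither on the density nor on the geometry of the edge. The theorem concerns isotropic filters, and says nothing about products of one-dimensional filters.

We do not know how far the dichotomy between one and several dimensions extends to the other orthonormal systems considered in [19, Section 6]. The Hermite functions and the eigenfunctions of the Laplacian on a manifold are the natural first cases.

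## References

[1] Ambrosio, L., Fusco, N., and Pallara, D., *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press (2000).

[2] Beran, R., and Dümbgen, L., Modulation of estimators and confidence sets, Ann. Statist. 26, 1826–1856 (1998).

[3] Beretti, T., and Gennaioli, L., Fourier transform of BV functions and applications, arXiv:2407.13347 (2024).

[4] Cline, D.B.H., Optimal kernel estimation of densities, Ann. Inst. Statist. Math. 42, 287–303 (1990).

[5] Cline, D.B.H., and Hart, J.D., Kernel estimation of densities with discontinuities or discontinuous derivatives, Statistics 22, 69–84 (1991).

[6] Feller, W., *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley (1971).

[7] Giné, E., Latała, R., and Zinn, J., Exponential and moment inequalities for U-statistics, in *High Dimensional Probability II*, 13–38, Birkhäuser (2000).

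[8] Hall, P., Central limit theorem for integrated square error of multivariate nonparametric density estimators, J. Multivariate Anal. 14, 1–16 (1984).

[9] Hall, P., Cross-validation and the smoothing of orthogonal series density estimators, J. Multivariate Anal. 21, 189–206 (1987).

[10] Hall, P., and Heyde, C.C., *Martingale Limit Theory and Its Application*, Academic Press (1980).

[11] Hall, P., and Marron, J.S., Choice of kernel order in density estimation, Ann. Statist. 16, 161–173 (1988).

[12] Kotz, S., and Ostrovskii, I.V., A mixture representation of the Linnik distribution, Statist. Probab. Lett. 26, 61–64 (1996).

[13] Lerasle, M., Magalhães, N., and Reynaud-Bouret, P., Optimal kernel selection for density estimation, arXiv:1511.02112 (2015).

[14] Poliakovsky, A., Jump detection in Besov spaces via a new BBM formula. Applications to Aviles–Giga type functionals, arXiv:1703.04208 (2017).

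[15] Serra, P., and Krivobokova, T., Adaptive empirical Bayesian smoothing splines, Bayesian Anal. 12, 219–238 (2017).

[16] Stone, C.J., An asymptotically optimal window selection rule for kernel density estimates, Ann. Statist. 12, 1285–1297 (1984).

[17] van Eeden, C., Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous, Ann. Inst. Statist. Math. 37, 461–472 (1985).

[18] van Es, B., Asymptotics for least squares cross-validation bandwidths in nonsmooth cases, Ann. Statist. 20, 1647–1657 (1992).

[19] Wahba, G., Data-based optimal smoothing of orthogonal series density estimates, Technical Report 509, Department of Statistics, University of Wisconsin–Madison (1978); Ann. Statist. 9, 146–156 (1981). Section numbers refer to the report.

[20] Watson, G.S., and Leadbetter, M.R., On the estimation of the probability density, I, Ann. Math. Statist. 34, 480–491 (1963).

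[21] Wiener, N., The quadratic variation of a function and its Fourier coefficients, J. Math. and Phys. 3, 72–94 (1924).

[22] Zygmund, A., *Trigonometric Series*, 2nd ed., Cambridge University Press (1959).
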